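# Small Efficient Markets in the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many agents the minority game needs to keep its history distribution bounded, when the strategies and the initial history are chosen rather than drawn at random. With memory $m$, two strategies per agent and ties broken by coin tosses, the answer lies between $(\frac13-o(1))\,m/\log_2 m$ and $Cm$ for an absolute constant $C$. The upper bound is achieved by a market in which the numbers of wins of the two sides after any given history never differ by more than one, however the ties are broken. If the real histories are replaced by random ones, the answer is exactly $2^m+1$.

## 1 Introduction

In the minority game of Challet and Zhang [1], an odd number $N$ of agents repeatedly choose between two sides, 0 and 1, and the less popular side wins. The last $m$ winning sides form the history. A strategy prescribes a side for each of the $2^m$ histories, and it gains a virtual point whenever that side wins. Every agent holds $s\ge2$ strategies and plays one with the most virtual points. Ties are broken uniformly at random, independently for each agent and each time step.

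When the strategies are drawn at random, the game has an efficient phase for small $\alpha=2^m/N$ and an inefficient phase for large $\alpha$ [2]. A solvable variant with $s=2$ has its transition at $\alpha_c\simeq0.337$ [3]. D'Hulst and Rodgers [4] described the two phases by the asymmetry $x_h=|n_0-n_1|$, where $n_0$ and $n_1$ count the wins of the two sides after the history $h$. Their history distribution $D(x)$ is the distribution of $x_h$ over the histories. In their simulations it is concentrated on $x=0$ and $x=1$ for very small $\alpha$, and it spreads without limit for $\alpha>\alpha_c$. They also stressed that the particular attribution of strategies matters, even in the efficient phase.

Real histories perform a walk on the de Bruijn graph [5]. Jefferies, Hart and Johnson [6] related the efficient phase to Eulerian circuits of this graph, and remarked that $\alpha$ alone does not decide the phase of a given attribution. Acosta, Caridi, Guala and Marenco [7] proved that $x_h\le1$ at all times when the population contains one agent for every pair of strategies. Cavagna [8] found that little changes if the history is drawn at random at each step, although later simulations showed differences in the volatility [5, 9].

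In these works an efficient market has a number of agents at least of the order of $2^m$. This seems natural, since there are $2^m$ asymmetries to control. We ask whether it is necessary: how few agents can keep all the $x_h$ bounded, if the attribution may be chosen freely? We know of no earlier treatment of this question.

For $s=2$ and random histories, the minimum is $2^m+1$ (Section 2). For $s=2$ and real histories, at least of the order of $m/\log m$ agents are needed (Section 3), and $O(m)$ agents suffice when the initial history is suitably chosen (Section 4). Section 5 examines the role of the rule for ties and the effect of noise.

## 2 Bounded history distributions

We give the sides 0 and 1 the signs $-1$ and $+1$. Let $y_h=n_1-n_0$, so that $x_h=|y_h|$, and let $\delta_h$ be the unit vector at $h$. A strategy is a vector $\sigma$ of signs, and after $t$ steps it has $(t+\sigma\cdot y)/2$ virtual points. Let $A$ be the sum of the active strategies. At the history $h$ the winning sign is $\epsilon=-\operatorname{sgn}A_h$, and $y$ becomes $y+\epsilon\delta_h$. The state $(h,y)$ is therefore a Markov chain. With random histories, drawn independently and uniformly, we take $y$ alone as the state.

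A *market* is an attribution of strategies together with an initial history. It always starts from $y=0$. We call it

- *perfectly antipersistent* if $x_h\le1$ for all histories, at all times and for all ways of breaking the ties;
- *bounded* if $\sup_{h,t}x_h<\infty$ with positive probability;
- *stationary* if its Markov chain has a stationary probability distribution.

The first property is the exact form of the low $\alpha$ phase of [4], called strict period two dynamics in [7]. Each property implies the next. Indeed, on almost every bounded trajectory, the states visited infinitely often form a finite closed communicating class. If a market is not stationary, then $\max_h x_h\to\infty$ in probability.

Our main tool is the total score of the agents' best strategies,

$$F(y)=\sum_{i=1}^N\ \max_{\sigma\text{ held by }i}\sigma\cdot y .$$

**Lemma 1.** *At the history $h$, the sign $\epsilon$ wins for all ways of breaking the ties if and only if $F(y+\epsilon\delta_h)\le F(y)-1$. Every step changes $F$ by at most $N$.*

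*Proof.* All the numbers $\sigma\cdot y$ have the same parity. A strategy that is not among an agent's best thus trails by at least 2, and cannot overtake a best one in a single step. Hence the agent's term in $F$ changes by the maximum of $\epsilon\sigma_h$ over his best strategies. It follows that $F(y+\epsilon\delta_h)-F(y)$ is the maximum of $\epsilon A_h$ over all ways of breaking the ties. The sign $\epsilon$ wins exactly when $\epsilon A_h\le-1$. ∎

We call a state *open* if both sides can win. By Lemma 1, $F$ decreases at every step taken from a state that is not open.

**Lemma 2.** *Within a positive recurrent class, a state is determined by its history and the values $\sigma\cdot y$ of the $Ns$ strategies in the game. With random histories, it is determined by these values alone.*

*Proof.* Suppose that two such states differ by a vector $d\ne0$. Translation by $d$ changes no value $\sigma\cdot y$, so it commutes with the dynamics. It sends one state of the class to another, so it maps the class onto itself and preserves its unique stationary distribution. The infinitely many translates of one state then have the same positive probability, which is impossible. ∎

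For $s=2$ we write the strategies of agent $i$ as $\omega_i\pm\xi_i$, following [10]. The vector $\xi_i$ has entries in $\{0,\pm1\}$. The vector $\omega_i$ is $\pm1$ where $\xi_i$ vanishes, and zero elsewhere. Then

$$F(y)=\Omega\cdot y+\sum_{i=1}^N|\xi_i\cdot y|,\qquad \Omega=\sum_i\omega_i. \tag{1}$$

Let $r_h$ be the number of agents with $\xi_{i,h}=0$. We may prescribe the $\xi_i$ freely, and then obtain any integer vector $\Omega$ that satisfies

$$|\Omega_h|\le r_h,\qquad \Omega_h\equiv r_h \pmod 2. \tag{2}$$

**Theorem 1.** *With random histories, a bounded market has $N(s-1)\ge2^m$, and a stationary market has $Ns\ge2^{m-1}/m$. For $s=2$ and every odd $N\ge2^m+1$, some attribution is perfectly antipersistent for every sequence of histories.*

*Proof.* If $N(s-1)<2^m$, some $d\neq0$ is orthogonal to every difference of two strategies held by the same agent. Then $d\cdot A$ does not depend on which strategies are active. In a finite closed class, take a state that maximizes $d\cdot y$, and fix a way of breaking its ties. Any history may come next, and no step can increase $d\cdot y$. Hence $d_hA_h>0$ whenever $d_h\ne0$, and $d\cdot A>0$. A minimizing state gives $d\cdot A<0$, a contradiction.

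For the second claim, start from a positive recurrent state and present half of the histories once each. There are at least $2^{2^{m-1}}$ choices of this half, and they lead to different states. Each $\sigma\cdot y$ can end at no more than $2^{m-1}+1\le2^m$ values. Lemma 2 gives $mNs\ge2^{m-1}$.

For the last claim, take one agent with $\xi=\delta_h$ for each $h$, give the other agents $\xi=0$, and take $\Omega=0$. Then $F=\sum_h|y_h|$. By Lemma 1, a history with $x_h=1$ always returns to $x_h=0$. ∎

## 3 Too few agents

From now on the histories are real. They are the vertices of the de Bruijn graph. Its edges are the words of length $m+1$, and an edge leads from its first $m$ letters to its last $m$ letters. The last letter of an edge $e$ is the winning side, and we write $\epsilon(e)$ for its sign.

Since $F$ can only rise at open states, a small bounded market must leave many outcomes to chance. Lemma 2 limits how much chance it can absorb.

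**Theorem 2.** *With real histories, every bounded market satisfies*

$$(N+1)\log_2(6m^2Ns)\ge m. \tag{3}$$

*Every stationary market satisfies the weaker inequality $s^N(N+1)\log_2(6m^2Ns)\ge m$.*

For $s=2$, Eq. (3) gives $N\ge(\frac13-o(1))\,m/\log_2m$, and the second inequality gives $N\ge(1-o(1))\log_2m$.

*Proof.* Fix a positive recurrent class and put $T=m(m+1)Ns$. We first count the walks of $T$ steps that are possible from a given state of the class. By Lemma 2, they have at most $2^m(T+1)^{Ns}$ final states.

Two walks with the same final state use each edge equally often. To see this, subtract their edge counts. The walks change $y$ by the same amount, so the difference has a common value $g(h)$ on the two edges leaving $h$. The walks also have the same endpoints, so $g(h)$ is the average of $g$ over the two predecessors of $h$. By the maximum principle $g$ is constant, and the constant is zero because the lengths agree.

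The final state therefore confines the walk to a set of at most $T$ edges. The edges used at steps $m+1,2(m+1),\dots,T$ spell out all the winning sides. Hence at most $T^{T/(m+1)}$ walks lead to each final state. The total number $W$ of walks satisfies

$$\frac{\log_2W}{T}\le\frac{m+Ns\log_2(T+1)}{T}+\frac{\log_2T}{m+1}\le\frac{1+\log_2(T+1)}{m}\le\frac{\log_2(6m^2Ns)}{m}. \tag{4}$$

If the market is bounded, we can take the class to be finite. Modify the chain so that the two sides win with equal probability at every open state. This does not change the set of possible walks. Run the modified chain from its stationary distribution, and let $\rho$ be the probability that a state is open. The mean increment of $F$ is zero, so Lemma 1 gives $0\le\rho N-(1-\rho)$, that is,

$$\rho\ge\frac1{N+1}. \tag{5}$$

Given the initial state, the next $T$ outcomes have entropy $\rho T$ bits. This cannot exceed the largest value of $\log_2W$, so Eqs. (4) and (5) give Eq. (3).

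If the market is only stationary, run the original chain from the stationary distribution of the class. The process $F$ is stationary and has bounded increments, so its mean increment is again zero and Eq. (5) holds. At an open state each side has probability at least $s^{-N}$. The entropy of $T$ outcomes is therefore at least $s^{-N}\rho T$, which gives the second inequality. ∎

## 4 Enough agents

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $m$ and every odd $N\ge Cm$, there are an attribution of two strategies to each of $N$ agents and an initial history such that the market with real histories is perfectly antipersistent.*

The market will follow an Eulerian circuit, that is, a closed walk using every edge once. At a fraction of order $1/m$ of the histories, chance will decide only the order in which two paths are travelled, and there $F$ is allowed to rise. The agents will be arranged so that $F$ falls at each step where the circuit must be enforced.

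By the last part of Theorem 1 we may assume that $m$ is large. Put $k=\lceil\log_2m\rceil+1$. A *mark* is a word of length $m-1$ of the form

$$c=11\,0^k\,1\,z\,11,$$

where $z$ does not contain $0^k$. Such markers are familiar from synchronizing codes [11]. Since $m2^{-k}\le\frac12$, at least half of all words $z$ qualify, and there are at least $2^{m-k-7}$ marks. We call the histories $c0$ and $c1$ *special* when $c$ is a mark. The histories $0^m$ and $1^m$ are *constant*, and all the others are *ordinary*.

**Lemma 3.** *There is an Eulerian circuit in which, for every mark $c$, the visits to $u=c0$ and $v=c1$ occur as*

$$u\xrightarrow{\,0\,}v\xrightarrow{\,0\,}u\xrightarrow{\,1\,}v\xrightarrow{\,1\,}\cdots, \tag{6}$$

*with no other special history between them. Each arrow is a path, labelled by the winning side of its first step.*

*Proof.* We use the classical method of joining cycles [12]. The cyclic rotations of an edge form a closed walk, called a necklace. The necklaces partition the edges, and each history lies on at most two of them. For a mark $c$ and letters $a,b$, the cyclic word $cab$ contains $0^k$ exactly once. These words therefore give distinct necklaces of length $m+1$.

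Consider the closed walk that spells the cyclic word

$$c00\;c10\;c01\;c11.$$

Each block $cab$ begins the $m$ rotations of $cab$ other than $bca$. The four remaining edges are $0c1$, $0c0$, $1c1$ and $1c0$. So this walk uses each edge of the four necklaces exactly once, and it has the form (6). It contains all the edges leaving $c0$ and $c1$, and no edge leaving another special history. For every mark, replace the four necklaces by this walk.

Call the necklaces of $c00$, $c01$ and $c10$ *inner*, and all other necklaces *outer*. Each of our closed walks now contains exactly one outer necklace. Two necklaces meet at a history if they contain words that differ in one letter, as is seen by rotating that letter to the end. We claim that such changes of one letter connect all the outer necklaces.

Let $\nu$ be the number of cyclic occurrences of $0^k$ in a word. Every word with $\nu\ne1$ is outer. If $\nu=0$, we can change zeros to ones until we reach $1^{m+1}$. If $\nu\ge2$, we can change ones to zeros until we reach $0^{m+1}$. If $\nu=1$, one change gives $\nu=0$. Finally, changing the second letter of $0^{k+1}1^{m-k}$ takes $\nu$ from 2 to 0. This proves the claim.

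Choose a spanning tree of the outer necklaces. For each link of the tree, exchange the continuations of the two walks at a history where the two necklaces meet. This merges all the walks into one Eulerian circuit. The histories used lie on two outer necklaces, while every history on the first three paths of (6) lies on an inner one. Those paths are therefore preserved. ∎

Fix this circuit. Exchanging the first and third paths in (6), for any set of marks, gives another Eulerian circuit. Now delete the two loops at the constant histories. Let $E$ be the set of remaining edges, and let $\pi e$ be the edge that follows $e$ in the circuit. Let $E'\subset E$ consist of the edges that do not enter a special history.

A set $Z\subset E$ is *even* if an even number of its edges meet at every history. For such a set, put

$$\partial Z(h)=\tfrac12\big(\#\{\text{edges of $Z$ entering }h\}-\#\{\text{edges of $Z$ leaving }h\}\big).$$

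Each even set in the next lemma will become one agent.

**Lemma 4.** *There are even sets $Z_1,\dots,Z_K\subset E'$, with $K=O(m)$, such that $\sum_i\partial Z_i(h)\ge1$ for every ordinary history $h$.*

*Proof.* For any word $c$ of length $m-1$, let the *square* $Q_c$ be the set of edges $acb$ in $E$. The squares are even and partition $E$, and

$$\partial Q_c=\delta_{c0}+\delta_{c1}-\delta_{0c}-\delta_{1c}.$$

This vanishes at the constant histories. The set $E'$ is the union of the squares of unmarked words, so it is even. Since $\partial E=0$, we also have $\partial E'\ge0$ at every ordinary history.

For a word $w$ of length $m-2$, let the *cell* $w$ be the set of four histories $awb$. The square $Q_c$ leads from the cell of the prefix of $c$ to the cell of its suffix. Cells and squares are thus the vertices and edges of the de Bruijn graph of order $m-2$. Adding $\partial Q_c$ to a function on the histories moves two units along the edge $c$ of this smaller graph.

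*Transport between cells.* Let $S$ be the set of cells containing special histories, that is, the set of suffixes of marks. Distribute a mass $2^{m-1}$ equally over $S$, so that each of its cells has at most $2^{k+6}$. For $m-2$ steps, let every cell send half of its mass along each outgoing edge. At the end every cell has mass 2.

The first $k$ letters of the words of $S$ are fixed. So at most $2^{\max(j-k,0)}$ cells of $S$ can reach a given cell in exactly $j\le m-2$ steps, each by a single path. The mass of a cell after $j$ steps is therefore at most $2^{6+\max(k-j,0)}$. Summing over $j$, the total flow through any edge is $O(2^k+m)=O(m)$. The net flow into each cell outside $S$ is 2.

A feasible flow problem with integer bounds and demands has an integer solution [13]. We may therefore take an integer flow $f$ with these two properties. For each mark $1c'1$, reroute its flow forwards along $1c'0$, backwards along $0c'0$ and forwards along $0c'1$. None of these words is a mark, and different marks use different words. Now $f$ vanishes on the marks and still has $|f|=O(m)$. The function

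$$\sum_cf(c)\,\partial Q_c \tag{7}$$

has size $O(m)$ at every history, and its sum over each cell outside $S$ is 4.

*Transport inside a cell.* Call a cell *bad* if its word is constant or is the prefix or suffix of a mark, and *good* otherwise. The four squares at a good cell are distinct and lie in $E'$. In each of the two incoming squares, choose one of the two starting histories and keep the two edges leaving it. In each of the two outgoing squares, choose one of the two final histories and keep the two edges entering it.

The eight edges kept form an even set, which we call an *octagon*. Its $\partial$ is the sum of $\delta_h$ over the two chosen final histories, minus the same sum over the two chosen starting histories. By changing one choice and subtracting, we obtain

- $\delta_{c0}-\delta_{c1}$ whenever $Q_c$ starts at a good cell;
- $\delta_{0c}-\delta_{1c}$ whenever $Q_c$ ends at a good cell.

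Arrange the histories of an arbitrary cell $w$ in the ring $0w0,\,0w1,\,1w1,\,1w0$. The four links of this ring correspond to the four squares at $w$. We can move a unit across a link whenever the cell at the other end of its square is good.

If $w$ is not constant, at most one link fails. Indeed, a bad word that is not constant begins with $110^k$ or $10^k$ and ends with 1. So two words that differ only in the first letter, or only in the last, are never both bad. Thus $w$ has at most one bad predecessor and at most one bad successor. If a predecessor is bad and not constant, both successors begin with 0 and contain a 1, so they are good. If a predecessor is constant, a successor can be bad only by being the same constant word, and then $w$ is constant.

If $w$ is constant, its two other neighbours are good, and the corresponding links connect its three non-constant histories.

In every cell we can therefore move a unit between any two non-constant histories, using at most six octagons of neighbouring cells. Redistribute (7) within each cell so that every ordinary history receives at least 1. Outside $S$ this is possible because the sum is 4. In $S$ a special history absorbs the deficit. We obtain an integer combination $\Gamma$ of squares and octagons in $E'$, with coefficients $O(m)$, such that $\partial\Gamma\ge1$ at all ordinary histories.

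*Grouping.* Each square or octagon shares edges with only a bounded number of others. Colour them with a bounded number of colours, so that those of the same colour have no common edge. For each colour and each $j$ from 1 to the largest absolute value of a coefficient, take two even sets:

- the union of the members of that colour with coefficient at least $j$;
- the complement in $E'$ of the union of those with coefficient at most $-j$.

This gives $O(m)$ even subsets of $E'$. The sum of their $\partial$ is $\partial\Gamma$ plus a non-negative multiple of $\partial E'$, so it is at least 1 at every ordinary history. ∎

*Proof of Theorem 3.* We first turn each $Z_i$ into a vector $\xi_i$. Pair the edges of $Z_i$ at every history. If there are two, pair them with each other. If there are four, pair each incoming edge $e$ with $\pi e$. This splits $Z_i$ into closed trails, which need not respect the directions of the edges. Orient each trail. Put $\phi_i(e)=1$ if $e$ is travelled forwards, $\phi_i(e)=-1$ if it is travelled backwards, and $\phi_i(e)=0$ if $e\notin Z_i$.

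The flow $\phi_i$ is conserved at every history. If $e$ and $\pi e$ both lie in $Z_i$, they are paired and carry the same value. We can therefore define $\xi_{i,h}\in\{0,\pm1\}$ by

$$\epsilon(\pi e)\,\xi_{i,h}=\phi_i(\pi e)-\phi_i(e)\qquad\text{for $e$ entering $h$}. \tag{8}$$

By conservation, the two edges entering a non-constant history give the same value, and $\xi_i$ vanishes at the constant histories. At a special history $\phi_i$ vanishes on both incoming edges, so Eq. (8) holds there with either outgoing edge in place of $\pi e$.

Start the game at $c0$ for some mark $c$. As long as the walk follows $\pi$ at the ordinary histories, summing Eq. (8) gives

$$\xi_i\cdot y=\phi_i(e), \tag{9}$$

where $e$ is the last edge of $E$ travelled. In particular, $|\xi_i\cdot y|$ is 1 if $e\in Z_i$ and 0 otherwise.

For an ordinary history $h$, let $g_h^+$ and $g_h^-$ be the changes of $\sum_{i\le K}|\phi_i|$ at the two passages of the circuit through $h$, labelled by the winning sign. By Lemma 4,

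$$g_h^++g_h^-=-2\sum_i\partial Z_i(h)\le-2. \tag{10}$$

Let $Y_0=\sum_cy_{c0}$ and $Y_1=\sum_cy_{c1}$, with sums over the marks, and put $M=K+2$. We choose the attribution so that

$$F=\sum_{i=1}^K|\xi_i\cdot y|+M\,G(Y_0,Y_1)+|y_{0^m}|+|y_{1^m}|+b\cdot y,$$

$$G(Y_0,Y_1)=|Y_0|+|Y_0+Y_1|+|Y_0-Y_1|+Y_1 .$$

Here $b_h=-1-g_h^+$ at ordinary histories and $b_h=0$ at constant histories. At special histories $b_h\in\{0,1\}$ is chosen to give the parity required in Eq. (2).

This has the form (1), with $4K+8$ agents for the absolute values and $\xi=0$ for all other agents. The parity condition holds at the constant histories, where $r_h=N-1$. It holds at the ordinary histories because $g_h^+\equiv N-r_h \pmod 2$ and $N$ is odd. Finally $|\Omega_h|\le K+3$ everywhere, so Eq. (2) holds for every odd $N\ge5K+11$.

We show by induction that, apart from the loops, the walk goes round the circuit repeatedly, possibly exchanging the first and third paths of (6). There are three cases.

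*Ordinary histories.* By Eq. (9), the step along $\pi e$ changes $F$ by $g_h^++b_h=-1$ or by $g_h^--b_h$. The latter is at most $-1$ by Eq. (10). By Lemma 1 this step is certain.

*Constant histories.* Only the term $|y_h|$ depends on $y_h$, so $y_h=\pm1$ always returns to 0. Hence $x_h\le1$. The walk takes the loop at most twice in succession and then continues along the circuit.

*Special histories.* The walk reaches the beginning of a stretch (6) with $(Y_0,Y_1)=(0,0)$. Either side may win. In both cases the walk arrives at $v$, with $(Y_0,Y_1)=(\pm1,0)$. The three remaining special steps of the stretch should be

$$(\pm1,0)\to(\pm1,-1)\to(0,-1)\to(0,0).$$

Along these steps $G$ takes the values $3,2,1,0$. So each of them lowers $MG$ by $K+2$, while the other terms of $F$ change by at most $K+1$. By Lemma 1 all three steps are certain.

This completes the induction. In each round every non-constant history is followed exactly once by each side, so $x_h\le1$ for these histories too. ∎

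## 5 Ties and noise

Theorem 3 holds for every rule for breaking ties. Theorem 2 uses the fact that a tie can go either way, and it fails without this assumption.

**Proposition 1.** *Suppose that a tied agent always plays his first strategy. For every $m$, every Eulerian circuit and every initial position on it, some market with $N=3$ and $s=2$ follows that circuit forever.*

*Proof.* Here we keep the loops in the circuit $\pi$ and in the squares. In each square select either $\{0c0,1c1\}$ or $\{0c1,1c0\}$. Let $\phi$ be $-1$ on the selected edges and 0 elsewhere. This flow is conserved, so Eq. (8) defines a vector $\xi$. It is non-zero at the constant histories, where the circuit enters, takes the loop and leaves.

Any other history joins two different squares, and changing the selection in one of them changes whether $\xi_h$ vanishes. Regard these histories as links between squares. Those ending in 0 form a tree, so the selections can be made to give $\xi_h\neq0$ on all of them. This defines the first agent. The histories ending in 1 define the second in the same way. By reversing all of an agent's selections if necessary, we make his $\phi$ vanish on the edge preceding the initial position.

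Eq. (9) now holds, so $\xi\cdot y\in\{0,-1\}$. The agent plays $\omega+\xi$ at the value 0 and $\omega-\xi$ at the value $-1$. By Eq. (8), wherever $\xi_h\ne0$ he chooses the side opposite to the one prescribed by the circuit. Give the third agent $\xi=0$. Where only one agent has $\xi_h\ne0$, let the other two choose opposite sides. The prescribed side is then always in the minority. ∎

Next we return to random ties and add an even number $R$ of noise traders, who toss a coin at every step.

**Proposition 2.** *With real histories, $R$ noise traders and $N$ agents holding strategies, a bounded market satisfies*

$$\frac{R+1}{N+R+1}\le\frac{\log_2(6m^2Ns)}m .$$

*For $s=2$ and every even $R$, there is a perfectly antipersistent market with $N=O((R+1)m)$.*

*Proof.* By the proof of Lemma 1, a side is now certain to win exactly when its step lowers $F$ by at least $R+1$. Eq. (5) becomes $\rho\ge(R+1)/(N+R+1)$, while Lemma 2 and Eq. (4) are unchanged. For the second claim, take $R+1$ copies of each agent of Theorem 3. Every step shown there to be certain remains certain. ∎

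A small market can thus tolerate a fraction of order $1/m$ of noise traders. Any fixed positive fraction forces $Ns$ to be exponential in $m$.

## 6 Conclusions

With real histories, random ties and two strategies per agent, the smallest market with a bounded history distribution has $m^{1+o(1)}$ agents. The low $\alpha$ behaviour of [4], with $D(x)$ supported on $\{0,1\}$, can therefore occur at $\alpha$ of order $2^m/m$. With random histories and $s=2$, it is impossible for every $\alpha\ge1$. The difference arises because real histories let the agents decide which history comes next. They can then schedule the correction of each asymmetry without recording it.

These results concern chosen attributions and a chosen initial history. They complement the studies of random attributions [2–4] and do not bear on the value of $\alpha_c$. Two gaps remain. We have not decided whether the true order for bounded markets is $m$, $m/\log m$ or something in between. For stationary markets, in which rare large asymmetries are allowed, our lower bound is only of order $\log m$.

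## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, (1997) 407 (adap-org/9708006).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, (1999) 2203 (adap-org/9712006).

[3] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, (2000) 1824 (cond-mat/9904392).

[4] R. D'Hulst and G. J. Rodgers, Physica A **278**, (2000) 579 (adap-org/9907003).

[5] D. Challet and M. Marsili, Phys. Rev. E **62**, (2000) 1862 (cond-mat/0004196).

[6] P. Jefferies, M. L. Hart and N. F. Johnson, Phys. Rev. E **65**, (2002) 016105 (cond-mat/0103259).

[7] G. Acosta, I. Caridi, S. Guala and J. Marenco, Physica A **391**, (2012) 217 (arXiv:1101.5828).

[8] A. Cavagna, Phys. Rev. E **59**, (1999) R3783 (cond-mat/9812215).

[9] K. H. Ho, W. C. Man, F. K. Chow and H. F. Chau, Phys. Rev. E **71**, (2005) 066120 (cond-mat/0411554).

[10] D. Challet and M. Marsili, Phys. Rev. E **60**, (1999) R6271 (cond-mat/9904071).

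[11] E. N. Gilbert, IRE Trans. Inform. Theory **6**, (1960) 470.

[12] H. Fredricksen, SIAM Review **24**, (1982) 195.

[13] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986), Chapter 19.
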